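# WHICH COOLING SCHEDULES CAN FAIL WHEN SIMULATED ANNEALING LOSES ONE-STEP DESCENT AT A SINGLE POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tarłowski proved that, under a continuity assumption, Simulated Annealing on a compact space converges for every cooling schedule if each non-optimal point can be improved in one step. We ask what remains when one point needs two steps. Consider nonincreasing schedules $\beta_t\to0$ with $\log(1/\beta_t)$ of at most polynomial growth. Let $\mathcal F$ be a set of them which is invariant under relative perturbations of order $t^{-a}$ of time and temperature, where $0<a<1/3$. We prove that $\mathcal F$ is the set of such schedules which fail for some problem of this kind if and only if it is an $F_\sigma$ set whose members are eventually bounded by one schedule of order $o(1/\log t)$. The proposal kernel can be a symmetric matrix on a countable compact space. The equivalence is false for $1/3<a<1$. A second example uses uniform steps on a circle and a $C^\infty$ function which violates one-step descent at three points. There the successful ratios of geometric cooling can form any $G_\delta$ subset of $(0,1)$.

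*Key words and phrases.* Simulated Annealing, cooling schedule, global convergence, inhomogeneous Markov process.

## 1. Introduction

Consider a continuous function $f$ on a compact metric space $A$, normalized by $\min f=0$, and put $A^\star=f^{-1}(0)$. Simulated Annealing (SA) searches for $A^\star$ by drawing candidates from a kernel $K$. At time $t$ it accepts an increase $\Delta$ of $f$ with probability $e^{-\Delta/\beta_t}$. The basic question is which schedules $\beta_t\to0$ give convergence.

For a finite space with an irreducible, weakly reversible kernel, Hajek [7] showed that a nonincreasing schedule works exactly when $\sum_t e^{-d^\star/\beta_t}=\infty$, where $d^\star$ is the critical depth. Sufficient conditions on general spaces can be found in [1, 5, 6, 10]. A recent integral test for crossings between degenerate wells of the annealed diffusion is in [13]. Bélisle [2] showed that the speed of cooling is irrelevant for global proposals. Tarłowski [12] extended this to all suitably continuous kernels which improve each non-optimal point in one step with positive probability.

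On a finite space, two steps without an increase of $f$ would do as well as one. We show that on a compact space this weakening cannot be made even at a single point, and we determine what can happen instead. The schedules which remain safe for all such problems are exactly those with $\limsup\beta_t\log t>0$. For a given problem, the set of failing schedules satisfies one topological restriction and one growth restriction. Our main result, Theorem 2, says that there are no others, provided that $\log(1/\beta_t)$ grows at most polynomially and the set is insensitive to small perturbations. It concerns the infinite-dimensional space of these schedules, not a parametric family. For instance, one can make $\beta_t=1/(t+1)$ and its small perturbations fail while all other schedules of this class, faster or slower, succeed. We know of no earlier description of this kind.

In our examples the annealing process performs statistical tests on its own temperature. Several ideas come from statistics. Time-varying tests with finite memory are due to Cover [3], and Hirschler and Cover [8] used them to test whether the bias of a coin is irrational. The role of $F_\sigma$ sets in testing appears in Dembo and Peres [4]. The exponent $1/3$ is familiar from the estimation of monotone functions [11].

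Section 2 fixes the notation, and Section 3 states the main result with its consequences. Section 4 treats the random walk on the circle. Section 5 proves the two restrictions. Section 6 constructs a process which measures its temperature, and Section 7 uses it to prove Theorem 2. The observations of Section 2 are proved in the Appendix.

## 2. Some Notions for Cooling Schedules

A *system* is a triple $(A,f,K)$, where $A$ and $f$ are as above and $K$ is a Markov kernel on $A$ with $x\mapsto K(x,\cdot)$ weakly continuous. A *schedule* is a nonincreasing sequence of positive numbers $\beta=(\beta_t)_{t\ge0}$ tending to zero. The space $\mathcal C$ of schedules carries the topology of pointwise convergence.

Let $\zeta_t$ be independent exponential variables with mean one. Given $X_t$, the algorithm draws a candidate $\xi_t$ from $K(X_t,\cdot)$ and sets

$$X_{t+1}=\begin{cases}\xi_t&\text{if } f(\xi_t)-f(X_t)\le\beta_t\zeta_t,\\ X_t&\text{otherwise.}\end{cases}\tag{2.1}$$

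A schedule *succeeds* if $E_xf(X_t)\to0$ for every starting point $x$. This is equivalent to convergence in probability to $A^\star$ from every initial distribution. Otherwise the schedule *fails*. We write $\mathrm{Fail}\subset\mathcal C$ for the set of failing schedules.

The *exceptional set* of a system is

$$S=\{x\in A\setminus A^\star: K(x,\{f<f(x)\})=0\}.$$

Let $Y_0=x,Y_1,\dots$ be the Markov chain with kernel $K$. Its *ascent* up to time $k$ is $\sum_{i<k}(f(Y_{i+1})-f(Y_i))_+$. We consider three conditions.

- **(D1)** (One-step descent.) $S=\varnothing$.
- **(D2)** (Two-step descent.) $P_x(f(Y_1)\le f(x),\ f(Y_2)<f(x))>0$ for each $x\in S$.
- **(D0)** (Zero depth.) For all $x\in A$ and $\delta>0$, with positive probability $Y$ reaches $\{f<\delta\}$ with ascent less than $\delta$.

A schedule is *fast* if $\beta_t\log t\to0$. A set $\mathcal F\subset\mathcal C$ is *dominated* if there is one fast schedule $\gamma$ such that every $\beta\in\mathcal F$ satisfies $\beta_t\le\gamma_t$ for all large $t$. We put

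$$\mathcal P=\{\beta\in\mathcal C:\ \log(1/\beta_t)=O(t^m)\text{ for some }m\}.$$

This class contains the logarithmic, polynomial and geometric schedules.

For $0<a<1$ we write $\beta\approx_a\gamma$ if there is $C>0$ such that, for all $t\ge1$,

$$\beta_{t+\lceil Ct^{1-a}\rceil}\le(1+Ct^{-a})\gamma_t\quad\text{and}\quad\gamma_{t+\lceil Ct^{1-a}\rceil}\le(1+Ct^{-a})\beta_t.\tag{2.2}$$

Since $C$ may be increased, it suffices to check this for large $t$. The relation is an equivalence and preserves $\mathcal P$. A union of its classes is called *$a$-invariant*.

**Observation 1.** *Assume that $f(S)$ is finite.*

1. *Every open interval in $(0,\infty)$ contains an interval $[v-\eta,v+\eta]$, $\eta>0$, with the following property. Let $U_t$ be the event that $f(X_t)\le v-\eta$ and the process then reaches $\{f\ge v+\eta\}$ before returning to $\{f\le v-\eta\}$. There are $C,c>0$ such that $P_x(U_t)\le Ce^{-c/\beta_t}$ for all $x$, $t$ and $\beta$.*
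2. *If $\beta$ is fast, then $f(X_t)$ converges almost surely.*
3. *Some $F_\sigma$ subset of $\mathcal C$ is contained in $\mathrm{Fail}$ and contains all its fast members.*

**Observation 2.** *Condition **(D2)** implies **(D0)**. Under **(D0)**, for each $\delta>0$ there are $N\ge1$ and $p>0$ such that, for every schedule and every $t$, the process visits $\{f<\delta\}$ during $[t,t+N]$ with probability at least $pe^{-\delta/\beta_{t+N}}$, conditionally on its past up to time $t$.*

## 3. Main result and conclusions

We first recall the result whose limits we study.

**Theorem 1** ([12, Theorem 5]). *Let $A\subset\mathbb R^n$ be compact and let the candidates be $Q(X_t,y_t)$, where the $y_t$ are i.i.d. Suppose that for each $x$ the function $f\circ Q$ is continuous at $(x,y)$ for almost every $y$. Then **(D1)** implies $\mathrm{Fail}=\varnothing$.*

All our examples satisfy the continuity assumption of Theorem 1.

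**Theorem 2.** *Let $0<a<1/3$ and let $\mathcal F\subset\mathcal P$ be $a$-invariant. The following conditions are equivalent:*

1. *$\mathcal F$ is a dominated $F_\sigma$ subset of $\mathcal P$;*
2. *$\mathcal F=\mathrm{Fail}\cap\mathcal P$ for a system which satisfies **(D0)** and has $f(S)$ finite;*
3. *$\mathcal F=\mathrm{Fail}\cap\mathcal P$ for a system which satisfies **(D2)**, in which $S$ is a single point, $A\subset\mathbb R$ is countable, and $K(x,\{y\})=K(y,\{x\})$ for all $x,y$.*

The necessity of condition 1 requires neither the invariance nor the class $\mathcal P$.

**Theorem 3.** *If **(D0)** holds and $f(S)$ is finite, then $\mathrm{Fail}$ is a dominated $F_\sigma$ subset of $\mathcal C$.*

The next theorem gives the exact price of replacing one step by two.

**Theorem 4.** *A schedule succeeds for all systems which satisfy **(D2)** and have $S$ finite if and only if $\limsup\beta_t\log t>0$. Every other schedule fails for a system with the properties listed in Theorem 2(3).*

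No single system in Theorem 4 defeats all fast schedules. Indeed, if $\gamma$ dominates its failure set, then $2\gamma$ succeeds. At the other extreme, a system may defeat essentially one schedule.

**Theorem 5.** *Let $0<a<1/3$ and let $\beta\in\mathcal P$ be fast. There is a system as in Theorem 2(3) for which $\gamma\in\mathcal P$ fails if and only if $\gamma\approx_a\beta$.*

*Proof.* For fixed $C$, the inequalities (2.2) define a closed set of schedules $\gamma$. So the class of $\beta$ is $F_\sigma$. It is dominated by $2\beta_{\lfloor t/2\rfloor}$, and Theorem 2 applies. □

**Proposition 1.** *For $1/3<a<1$, condition 1 of Theorem 2 does not imply condition 2.*

*Proof.* Let $\beta_t=1/(t+1)$. As in the last proof, its class $\mathcal F$ satisfies condition 1. Choose $b\in(1/3,a)$. Put $\gamma_t=\beta_s$ on each window $s\le t\le s+s^{1-b}$ with $s=4^n$, and $\gamma_t=\beta_t$ elsewhere. For fixed $C$ and $t$ in the middle of a window,

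$$\gamma_{t+\lceil Ct^{1-a}\rceil}/\beta_t=1+(\tfrac12+o(1))t^{-b}.$$

Hence $\gamma\notin\mathcal F$.

On the other hand, $\sum_t\log^2(\gamma_t/\beta_t)=O(\sum_n4^{n(1-3b)})<\infty$. The laws of $\beta_t\zeta_t$ and $\gamma_t\zeta_t$ are equivalent, and their Hellinger affinities $2\sqrt{\beta_t\gamma_t}/(\beta_t+\gamma_t)$ therefore have a positive product. By Kakutani's theorem [9], the laws of the two whole sequences are equivalent. By (2.1), so are the laws of the two annealing processes from any given point of any system. Equivalent measures have the same convergence in probability. Thus $\beta$ fails if and only if $\gamma$ fails, and $\mathcal F$ is not of the form $\mathrm{Fail}\cap\mathcal P$. □

**Remark 1.** We do not settle the case $a=1/3$, and we do not claim that every failure set is $a$-invariant.

## 4. Random Walk Annealing on the Circle

In Theorem 2 the space and the kernel are designed for the purpose. This section shows that irregular failure sets also occur for the standard algorithm with a smooth function and geometric cooling.

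Let $A=\mathbb R/8\mathbb Z$, identified with $(-4,4]$. Let $K(x,\cdot)$ be uniform on the arc of radius $3/2$ about $x$.

**Theorem 6.** *For $G\subset(0,1)$ the following conditions are equivalent:*

1. *$G$ is a $G_\delta$ set;*
2. *for some continuous $f$, the schedule $\beta_t=q^t$ succeeds exactly when $q\in G$;*
3. *this holds for some $f\in C^\infty(A)$ which satisfies **(D0)** and has $S=\{-1,0,1\}$.*

*In condition 3 one can also require that every $q\notin G$ fails from every starting point.*

Thus SA may converge exactly when $q$ is irrational, or exactly when $q<1/2$. The choice $G=\{1/4\}$ excludes every criterion of the form $\sum_t\Phi(\beta_t)=\infty$ with $\Phi\ge0$, even one depending on $f$, because $(4^{-t})$ is a subsequence of $(2^{-t})$.

*Proof.* Clearly 3 implies 2. A point of $S$ minimizes $f$ on the arc of radius $3/2$ about it. So points of $S$ at distance less than $3/2$ have equal values, and $f(S)$ is finite. Observation 1(3) now shows that 2 implies 1. We prove that 1 implies 3.

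*Step 1. The function.* The *mass* $m(B)$ of a set $B$ is one third of its length. A candidate falls in $B$ with probability at most $m(B)$, with equality when all of $B$ is within reach. The *height* of $x$ is $f(x)-1$. For $n\ge1$ put

$$V_n=2^{8^n},\qquad t_n=V_n^4=V_{n+1}^{1/2},\qquad H_n=\exp(-V_n^3).$$

*Stage $n$* is the time interval $[t_n,t_{n+1})$. It has a side $s_n\in\{-1,1\}$ and a threshold $b_n$. It is either a *test*, with $0<b_n\log V_n\le H_n$, or an *exit*, with $s_n=1$ and $b_n=0$. These data are chosen in Step 3.

There are four wells $W_i=[i-0.1,i+0.1]$, $i=-1,0,1,2$. From any point of a well, that well and its neighbours are entirely within reach, and the other wells are out of reach.

On $W_i$ the function $f$ is nondecreasing in $|x-i|$, with $f(i)=1$. Approaching $i$, one meets a ledge $L_1^i$, a ramp $R_1^i$, a ledge $L_2^i$, a ramp $R_2^i$, and so on. Each is a pair of intervals symmetric about $i$, and $f$ is constant on each ledge. Put

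$$m(L_n^{s_n})=V_n^{-1},\qquad m(L_n^{-s_n})=V_n^{-2},\qquad m(R_n^i)=V_{n+3}^{-1},$$

$$T_n=1/m(L_{n+1}^{s_n})\in\{V_{n+1},V_{n+1}^2\}.$$

The *bridge* of stage $n$ is $L_n^0$ for a test and $L_n^2$ for an exit. It has mass $2^n/T_n$. The other of these two ledges has mass zero. All these sets fit inside the wells. The heights are

$$2H_n+b_n\log V_n\ \text{ on }L_n^{s_n},\qquad 2H_n\ \text{ on }L_n^0\cup L_n^2,\qquad H_n\ \text{ on }L_n^{-s_n}.$$

On the ramps we interpolate by rescaled copies of one monotone $C^\infty$ step function which is flat at its ends. In the same way $f$ rises to $2$ at the ends of the wells. It equals $2$ on the rest of $[-2.7,2.7]$ and descends to zero on $A^\star=\{|x|\ge2.8\}$.

The $j$-th derivative on $R_n^i$ is $O_j(H_nV_{n+3}^j)$, which tends to zero as $n\to\infty$. Hence $f\in C^\infty$.

If $|x|\ge1.9$, then $K(x,A^\star)\ge1/5$. Every other point has all of $W_1$ or all of $W_{-1}$ within reach. Since $f\ge1$ on $[-2.7,2.7]$, with equality only at the four centres, we get $S=\{-1,0,1\}$. Paths passing close to successive centres and then to $A^\star$ give **(D0)**.

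*Step 2. One stage.* Fix $q\in(0,1)$, and let $n$ be large in terms of $q$. Omit the index from $s_n,b_n,T_n,V_n$. We say that the process is *on side $i$ at stage $n$* if $X_{t_n}\in L_n^i$, where $i=\pm1$. We claim the following, conditionally on the past up to $t_n$ and with errors $O(2^{-n})$ in the probabilities.

- (a) A process on side $-s$ is on side $-s$ at stage $n+1$.
- (b) In a test, a process on side $s$ is on one of the two sides at stage $n+1$. Let $u\in[1,n]$ be an integer. The probability of changing side is at least $e^{-u}$ if $q^{uT}\le b/2$, and at most $e^{-u}$ if $q^{uT}\ge2b$.
- (c) In an exit, a process on side $1$ later visits $A^\star$ with probability at least $1/5$.

Let $B_n$ consist of the centres, the ramps $R_j^i$ with $j\ge n-1$, the ledges $L_j^0,L_j^2$ with $j\ge n+1$, and the ledges $L_j^{\pm1}$ with $j\ge n+2$. Then $m(B_n)=O(2^n/V_{n+2})$.

Call stage $n$ *regular* if, throughout it, no candidate falls in $B_n$ and $q^t\zeta_t<H_n/2$. For large $n$ we have $4q^t\log t\le H_n$ whenever $t\ge t_n$. So, whatever the past, the stage is irregular with probability at most

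$$t_{n+1}m(B_n)+\sum_{t\ge t_n}t^{-2}=O(2^{-n}).$$

We may therefore reject all candidates in $B_n$ and all increases of at least $H_n/2$.

Write $I=L_n^s$, $J=L_n^{-s}$, $I'=L_{n+1}^s$, $J'=L_{n+1}^{-s}$, and let $M$ be the bridge. Apart from these five sets, $B_n$ and a null set, every point within reach of $W_{-1}\cup W_0\cup W_1$ has height at least $H_{n-1}\ge4H_n$. It is therefore rejected from each of the five sets. In a test, the only remaining moves between these sets are the following.

| Move | Probability at time $t$ |
|---|---|
| $I\to M$ | $2^n/T$ |
| $M\to I$ | $V^{-1-b/q^t}$ |
| $M\to J$ | $V^{-2}$ |
| $I\to I'$ and $M\to I'$ | $1/T\le V^{-8}$ |
| $J\to J'$ and $M\to J'$ | $m(J')\le V^{-8}$ |

The states $I'$ and $J'$ are absorbing. The chance of absorption in one step is at least $V_{n+1}^{-2}$, and the stage has at least $V_{n+1}^3$ steps. So, up to an error $e^{-V_{n+1}}$, we may run this finite chain until absorption. This proves the first part of (b), and (a) for tests. Note also that

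$$(1-1/T)^{uT-t_n}=e^{-u}+O(2^{-n}).\tag{4.1}$$

Suppose that $q^{uT}\le b/2$. With probability at least (4.1), the chain is not in $I'$ at time $uT$. From then on, the first move from $I$ leads to $M$ with probability at least $1-2^{-n}$. The first move from $M$ leads to $J$ or $J'$ with probability at least $1-2/V$. This gives the lower bound in (b).

Suppose that $q^{uT}\ge2b$. The chain is in $I$ or $M$ at time $uT$ with probability at most (4.1). Before that time, a move from $M$ to $J\cup J'$ is at most $2V^{-1/2}$ times as likely as a move from $M$ to $I$. Each move $M\to I$ is preceded by its own move $I\to M$, and the expected number of those before $uT$ is at most $u2^n$. So the chain enters $J\cup J'$ by time $uT$ with probability at most $2n2^nV^{-1/2}=O(2^{-n})$. This gives the upper bound.

In an exit, until $M$ is reached, the only moves are $I\to M$, $I\to I'$ and $J\to J'$, with the probabilities in the table. This gives (a). It also gives (c), because now $M\subset W_2$.

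*Step 3. The choice of stages.* Given a side $s$, numbers $0<x<y<1$ and an integer $k\ge1$, choose an integer $u\ge1$ with $x^u<y^{u+2k}$. A *block* $(s,x,y,k)$ consists of $\lceil e^{u+k}\rceil$ consecutive tests with

$$s_n=s,\qquad b_n=(x^uy^{u+2k})^{T_n/2}.$$

If the block starts late enough, then for both possible values of $T_n$ its stages satisfy

$$n\ge u+2k,\qquad b_n\log V_n\le H_n,\qquad 2x^{uT_n}\le b_n\le\tfrac12y^{(u+2k)T_n}.$$

Apply (a), and apply (b) with $u$ and with $u+2k$. We have $(1-e^{-u})^{e^{u+k}}\le\exp(-e^k)$ and $\lceil e^{u+k}\rceil e^{-u-2k}\le2e^{-k}$. So, for fixed $q$ and large $k$, a process which starts the block on either side behaves as follows with probability $1-O(2^{-k})$:

$$\text{it ends on side }-s\text{ if }q\le x;\qquad\text{it keeps its side if }q\ge y.\tag{4.2}$$

Write $G$ as the intersection of a decreasing sequence of nonempty open sets $G_j\subset(0,1)$. In each component of each $G_j$, take a strictly increasing sequence $(z_i)_{i\in\mathbb Z}$ tending to the two ends. Form the pairs $[z_i,z_{i+1}]\subset(z_{i-1},z_{i+2})$, and enumerate all of them, with repetitions, as $[x_k,y_k]\subset(x_k',y_k')$. A point of $G$ lies in infinitely many of the closed intervals. A point outside $G$ lies in finitely many $G_j$, and hence in finitely many of the open intervals.

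*Round $k$* consists of a block $(-1,y_k,y_k',k)$, then a block $(1,x_k',x_k,k)$, then an exit. We place the rounds in order, each late enough, and make all remaining stages exits.

*Step 4. Failure.* Let $q\notin G$. For large $k$ we have $q\le x_k'$ or $q\ge y_k'$. In both cases (4.2) and (a) show that a process starting round $k$ on side $-1$ ends it on that side, up to an error $O(2^{-k})$. The exits between rounds preserve side $-1$, also with summable errors. So a process on side $-1$ at the start of a sufficiently late round is on that side at the start of all later rounds with probability at least $1/2$.

All temperatures are positive, so $P_x(X_{t_n}\in L_n^{-1})>0$ for all $x$ and $n$. Hence $\limsup E_xf(X_t)>0$ for every $x$.

*Step 5. Success.* Let $q\in G$, and let $C_n$ be the set of points of $W_{-1}\cup W_0\cup W_1$ of height less than $H_n$. We first show that

$$X_{t_n}\notin C_n\quad\text{for all large }n,\text{ almost surely.}\tag{4.3}$$

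Since $m(C_n)=O(1/V_{n+1})$, the series $\sum t_nm(C_n)$ converges. So for large $n$ no candidate drawn before $t_n$ lies in $C_n$. As $\bigcap C_n=S$, this proves (4.3) unless $X_0\in S$ and no candidate is ever accepted.

That event is null. A point of $S$ has one of the ledges $L_n^{\pm1}$ within reach. For large $n$ and $V_n^2/2\le t<V_n^2$ we have $H_n\le q^t$, so the probability of leaving the point at time $t$ is at least $e^{-3}V_n^{-2}$. These probabilities have an infinite sum.

Now let $n$ be the first stage of a late round $k$ with $q\in[x_k,y_k]$, and suppose that $X_{t_{n-1}}\notin C_{n-1}$. Let $\sigma$ be the first time $t\ge t_{n-1}$ at which $X_t\in C_{n-1}$ or $|X_t|\ge1.9$. Before $\sigma$, each step leads down to $L_n^{-1}\cup L_n^1\subset C_{n-1}$ with probability at least $V_n^{-2}$. Hence $\sigma\le t_n$ with probability at least $1-e^{-V_n}$.

If $|X_\sigma|\ge1.9$, the next state is in $A^\star$ with probability at least $1/5$. Otherwise, if stage $n-1$ is regular, $X_\sigma$ lies in $L_n^{-1}$ or $L_n^1$, and the process stays there until $t_n$. By (4.2) it is then on side $1$ at the exit of round $k$, up to an error $O(2^{-k})$, and (c) applies. Altogether, the conditional probability of a visit to $A^\star$ after $t_{n-1}$ is at least $1/10$.

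By (4.3), this bound holds for infinitely many $n$ almost surely. Lévy's zero-one law shows that $A^\star$ is visited at arbitrarily late times. Observation 1(2) gives $f(X_t)\to0$ almost surely. □

## 5. Two Restrictions on the Failing Schedules

This section proves Theorem 3. The first part is a zero-depth version of the classical comparison of escape rates, as in [7].

*Every failing schedule is fast.* Suppose that $\limsup\beta_t\log t>0$, and fix $\varepsilon>0$. Take $[v-\eta,v+\eta]\subset(0,\varepsilon)$ and $C,c$ from Observation 1(1). Choose

$$0<\delta<\min\{c,\ v-\eta,\ \limsup\beta_t\log t\},$$

and take $N,p$ from Observation 2. The sequence $d_t=e^{-\delta/\beta_t}$ is nonincreasing, and $td_t\ge1$ infinitely often. Hence $\sum d_t=\infty$.

Fix $L>N$. For large $t$ choose $s=s(t)$ with $L\le\sum_{s\le j<t}d_j\le L+1$. Then $s(t)\to\infty$. Apply Observation 2 to consecutive intervals of length $N$. The process avoids $\{f<\delta\}$ during $[s,t]$ with probability at most

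$$\exp\Big(-p\sum_{1\le i\le(t-s)/N}d_{s+iN}\Big)\le e^{-p(L-N)/N}.$$

If it does visit this set and $f(X_t)\ge\varepsilon$, then $U_j$ occurs for some $j\in[s,t)$. This has probability at most $C(L+1)e^{-(c-\delta)/\beta_s}$, which tends to zero. Letting $t\to\infty$ and then $L\to\infty$ gives $P_x(f(X_t)\ge\varepsilon)\to0$. So $\beta$ succeeds.

It now follows from Observation 1(3) that $\mathrm{Fail}$ is $F_\sigma$.

*Domination.* Take $N_j,p_j$ from Observation 2 with $\delta=1/j$. If $\beta_t\ge2/(j\log t)$, the process avoids $\{f<1/j\}$ during $[t/2,t]$ with probability at most

$$(1-p_jt^{-1/2})^{\lfloor t/(2N_j)\rfloor-1}.$$

This is less than $1/j$ for $t\ge\tau_j$, where $2\le\tau_1<\tau_2<\cdots$ do not depend on $\beta$. Put $\gamma_t=2/(j\log t)$ for $\tau_j\le t<\tau_{j+1}$, and $\gamma_t=\gamma_{\tau_1}$ for $t<\tau_1$. This is a fast schedule.

Suppose that $\beta$ is fast and $\beta_t>\gamma_t$ for infinitely many $t$. Along these times, $\inf_{s\ge t/2}f(X_s)\to0$ in probability. By Observation 1(2), $f(X_s)$ converges almost surely, so its limit is zero and $\beta$ succeeds. Thus $\gamma$ dominates $\mathrm{Fail}$. □

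## 6. A Process Which Measures Its Own Temperature

Fix $a\in(0,1/3)$. The *nodes* are the finite binary words $w$ and the symbols $w^+$. We write $|w|$ for the length of $w$. Each word carries a number $\Delta(w)>0$, defined below.

At each time an *instruction* is drawn independently and uniformly from $\{\text{tick},\text{test},\text{back},\text{side}\}$. The *forward chain* moves on the nodes as follows.

- A tick takes $w$ to $w0$, and takes $w^+$ to $w1$.
- A test at time $t$ takes $w$ to $w^+$ if $\Delta(w)\le\beta_t\zeta_t$.
- In all other cases the chain stays where it is.

The chain thus writes an infinite word. The letter after $w$ is $1$ exactly when a test is accepted before the next tick. If $\Delta(w)=e^{-y}$ and the temperature is constantly $e^{-\ell}$, this has probability $\varphi(\ell-y)$, where

$$\varphi(z)=\frac1{1+\exp(e^z)}.$$

The function $\varphi$ is decreasing, and $\varphi'(0)<0$.

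We choose $\Delta$ so that the chain performs repeated bisections. Put $k_1=3$ and

$$m_n=\lceil\log^2k_n\rceil,\qquad g_n=\lceil k_n^{2/3}\rceil,\qquad k_{n+1}=k_n+m_ng_n,\qquad\varepsilon_n=k_n^{-a}.$$

The letters in positions $k_n+1,\dots,k_{n+1}$ form *segment $n$*. It is divided into $m_n$ groups of $g_n$ letters. The segment starts with the interval

$$[\log\log k_n,\ \log\log k_n+2^{m_n}/k_n].$$

Each group halves the current interval. The left half is kept if the proportion of ones in the group is at least $\varphi(0)$, and the right half otherwise.

If the letter following $w$ belongs to a group whose interval, before halving, has midpoint $y$, put $\Delta(w)=e^{-y}$. This depends only on $w$. Put $\Delta(w)=1$ for $|w|<3$. In segment $n$ we have $\Delta(w)\le1/\log k_n$, so $\Delta(w)\to0$ as $|w|\to\infty$.

Let $z_n$ be the left end of the final interval of segment $n$. That interval has length $1/k_n$. Define $\hat\beta_t=1$ for $t<4k_1$, and

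$$\hat\beta_t=\exp\big(-\max\{0,z_1-\varepsilon_1,\dots,z_n-\varepsilon_n\}\big)\quad\text{for }4k_n\le t<4k_{n+1}.$$

The first $k_{n+1}$ letters determine $\hat\beta_t$ for all $t<4k_{n+1}$.

**Lemma 1.** *Let $\beta\in\mathcal P$ be fast. Start the forward chain at any time from any node. Almost surely, $\hat\beta$ is a schedule and $\hat\beta\approx_a\beta$.*

*Proof.* Put $\ell_t=\log(1/\beta_t)$ and

$$u_n=\lfloor4k_n-k_n^{1-a}\rfloor,\qquad v_n=\lceil4k_n+k_n^{1-a}\rceil.$$

The waiting times between ticks are independent and geometric with mean $4$. By the law of the iterated logarithm, letter $k$ is written at time $4k+o(k^{2/3})$ almost surely. Since $1-a>2/3$, segment $n$ is written entirely during $[u_n,v_n]$ for all large $n$.

Call a decision in segment $n$ at a midpoint $y$ *wrong* if it keeps the left half although $y<\ell_{u_n}-\varepsilon_n$, or keeps the right half although $y>\ell_{v_n}+\varepsilon_n$.

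Run segment $n$ with the same random inputs but with the temperature truncated to $[\beta_{v_n},\beta_{u_n}]$. Almost surely this changes nothing for large $n$. In the truncated run, the conditional probability that the next letter is $1$ lies between $\varphi(\ell_{v_n}-y)$ and $\varphi(\ell_{u_n}-y)$. It is thus at most $\varphi(\varepsilon_n)$ in the first case above, and at least $\varphi(-\varepsilon_n)$ in the second. By the Azuma–Hoeffding inequality, the truncated run contains a wrong decision with probability at most

$$m_n\exp(-cg_n\varepsilon_n^2)\le m_n\exp(-ck_n^{2/3-2a}),$$

where $c>0$ is a constant. These bounds are summable because $a<1/3$. So almost surely only finitely many decisions are wrong.

For large $n$, the initial interval has left end at most $\ell_{v_n}$, because $\beta$ is fast. Its right end is at least $\ell_{u_n}$, because $\beta\in\mathcal P$ and $2^{m_n}$ grows faster than any power of $k_n$. If no decision is wrong, all later left ends are at most $\ell_{v_n}+\varepsilon_n$, and all later right ends are at least $\ell_{u_n}-\varepsilon_n$. Hence

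$$\ell_{u_n}-3\varepsilon_n\le z_n-\varepsilon_n\le\ell_{v_n}.$$

The sequence $\ell_{v_n}$ is nondecreasing and tends to infinity. So the same bounds eventually hold for the maximum which defines $\hat\beta$. That is, for large $n$,

$$\beta_{v_n}\le\hat\beta_t\le e^{3\varepsilon_n}\beta_{u_n}\qquad(4k_n\le t<4k_{n+1}).$$

In this range $u_n$ and $v_n$ equal $t+O(t^{1-a})$, and $\varepsilon_n=O(t^{-a})$. This gives $\hat\beta_t\to0$ and (2.2). □

## 7. The Proof

We now place the forward chain inside a system with a symmetric kernel. The system depends on a fast schedule $\gamma$ and on a set $\mathcal O$ of words, called *open*.

Give $w$ the rank $2|w|$ and $w^+$ the rank $2|w|+1$. The *parent* of $w0$ and of $w^+$ is $w$, and the parent of $w1$ is $w^+$. Replace each node $v$ of rank $r$ by $N(v)=2^{r^2}$ copies. Let $D$ be the one-point compactification, by a point $\infty$, of the discrete set of all copies. Put $A=D\times\{0,1,2\}$ and call the second coordinate the *layer*. This countable compact space embeds in $\mathbb R$.

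Candidates are generated by the four instructions of Section 6. At a copy of a node $v$ in layer $0$:

- a tick proposes a uniformly chosen copy of $w0$ if $v=w$, and of $w1$ if $v=w^+$;
- a test proposes a uniformly chosen copy of $w^+$ if $v=w$;
- if $v$ has a parent $v'$, a back instruction proposes, with probability $N(v')/N(v)$, a uniformly chosen copy of $v'$.

These candidates are in layer $0$. In addition, for every $x\in D$, a side instruction proposes $(x,1)$ from $(x,0)$ and conversely. A tick proposes $(x,2)$ from $(x,1)$ and conversely. In all other cases the candidate is the current point.

The kernel is symmetric. Indeed, a given copy of $v$ and a given copy of its parent propose each other with probability $1/(4N(v))$. It is weakly continuous because each rank has finitely many copies, so the neighbours of $x$ tend to $\infty$ as $x$ does. We also record that

$$N(v')/N(v)\le2^{1-2r}\quad\text{if }v\text{ has rank }r\ge1.\tag{7.1}$$

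Let $\psi_k=\sup_{t\ge k}2\gamma_t\log(t+2)$, which tends to zero. For a copy $x$ of $w$ put $f(x,0)=1+1/(|w|+1)$. For a copy of $w^+$ add $\Delta(w)$ to this value. In both cases put

$$f(x,1)=\begin{cases}f(x,0)&\text{if }x\text{ is a copy of an open word},\\ f(x,0)+\psi_{|w|}&\text{otherwise.}\end{cases}$$

Finally, let $f(\infty,0)=f(\infty,1)=1$, and let $f=0$ on layer $2$.

The function $f$ is continuous. A tick strictly decreases $f$ at every point of layers $0$ and $1$ except $(\infty,0)$. So $S=\{(\infty,0)\}$. The path $(\infty,0),(\infty,1),(\infty,2)$ gives **(D2)**. Thus the system has all the structural properties in Theorem 2(3).

As long as the annealing process makes no back or side move from layer $0$, its node follows the forward chain.

**Lemma 2.** *Let $\beta$ be a schedule.*

1. *Suppose that $\beta_t\le\gamma_t$ for large $t$. Suppose also that the forward chain, started at time $0$ from the empty word, almost surely meets finitely many open words. Then $\beta$ fails.*
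2. *Suppose that $\beta$ is fast. Suppose also that the forward chain, started at any time from any node, almost surely meets infinitely many open words. Then $\beta$ succeeds.*

*Proof.* 1. Start $X$ at the empty word in layer $0$, and drive it with the same inputs as the forward chain. Condition on the times of ticks and tests, and on the variables $\zeta_t$ at the tests. This determines the forward chain. The remaining instructions are independently back or side, each with probability $1/2$.

At such a time $t$, let $d_t$ be the conditional probability that $X$ departs from the forward chain, given that it has not done so before. By (7.1), $d_t\le3/4$. The rank grows linearly almost surely, so back moves contribute a summable amount to $\sum d_t$. The chain spends a finite total time at open words. At other times the current word has length at most $t$, so for large $t$ a side move is accepted with probability at most $(t+2)^{-2}$.

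Hence $\prod(1-d_t)>0$ almost surely. With positive probability $X$ stays in layer $0$ forever, where $f\ge1$.

2. First, there are almost surely finitely many back moves. In layer $0$ a tick is always accepted. By (7.1), the next change of node from rank $r\ge1$ is a back move with probability at most $2^{1-2r}$. All other changes increase the rank. So, from any time and state, the probability of any further back move is at most $\sum_{r\ge1}2^{1-2r}=2/3$. The strong Markov property proves the claim.

Consider the event that $X$ eventually stays in layer $0$. On this event, almost surely, $X$ either stays at $(\infty,0)$ or eventually follows the forward chain from some time and node. There are countably many such times and nodes. So in both cases $X$ is infinitely often at a point where the side move does not increase $f$. At each such time it enters layer $1$ with conditional probability $1/4$. The event is therefore null.

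From layer $1$ the process enters layer $2$ with probability $1/4$. So $f(X_t)=0$ infinitely often almost surely, and Observation 1(2) gives $f(X_t)\to0$. □

*Proof of Theorem 2.* Condition 3 implies condition 2 by Observation 2. Condition 2 implies condition 1 by Theorem 3.

Assume condition 1. Let $\gamma$ dominate $\mathcal F$, and write $\mathcal F=\bigcup_j\mathcal F_j$, where the sets $\mathcal F_j$ increase and are closed in $\mathcal P$. For an infinite word, let $j_n$ be the least $j\le n$ such that some member of $\mathcal F_j$ agrees with $\hat\beta$ at all times $t<4k_{n+1}$. Put $j_n=n+1$ if there is no such $j$.

The sequence $j_n$ is nondecreasing, and $j_n$ depends only on the first $k_{n+1}$ letters. Declare a word open if it has length $k_{n+1}$ for some $n\ge2$ and $j_n>j_{n-1}$.

Suppose that $\hat\beta\in\mathcal P$. If $\hat\beta\in\mathcal F_j$, then $j_n\le j$ for all $n$. Conversely, if $j_n\le j$ for all $n$, then $\hat\beta$ is a pointwise limit of members of $\mathcal F_j$, so it belongs to $\mathcal F_j$. Thus the word has finitely many open prefixes if and only if $\hat\beta\in\mathcal F$.

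Let $\beta\in\mathcal P$. If $\beta$ is not fast, then $\beta\notin\mathcal F$, and $\beta$ succeeds by Theorem 3. If $\beta$ is fast, Lemma 1 gives $\hat\beta\approx_a\beta$ almost surely, from any time and node. Then $\hat\beta\in\mathcal P$, and by invariance $\hat\beta\in\mathcal F$ exactly when $\beta\in\mathcal F$. By Lemma 2, $\beta$ fails if $\beta\in\mathcal F$ and succeeds otherwise. □

*Proof of Theorem 4.* A schedule which is not fast succeeds by Observation 2 and Theorem 3. For a fast schedule $\beta$, take $\gamma=\beta$ and $\mathcal O=\varnothing$ in Lemma 2(1). □

## 8. Appendix

*Proof of Observation 1.* 1. Choose $v\notin f(S)$ in the given interval. The sets

$$\{x:K(x,\{f<v-1/j\})>1/j\},\qquad j\ge2,$$

are open, increase with $j$, and cover the compact set $\{f=v\}$. So one of them contains $\{|f-v|\le\eta\}$ for all small $\eta\le1/j$. Put $p=1/j$. From any point of this band, the process moves below $v-\eta$ with probability at least $p$.

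Suppose that the passage in $U_t$ takes $k$ steps. The process then misses $k-1$ such chances, which has probability at most $(1-p)^{k-1}$. Also $\beta_t(\zeta_t+\dots+\zeta_{t+k-1})\ge2\eta$. By the exponential Markov inequality, this has probability at most $(1-p/2)^{-k}e^{-p\eta/\beta_t}$. Taking the geometric mean of the two bounds gives

$$P_x(U_t)\le e^{-p\eta/(2\beta_t)}\sum_{k\ge1}(1-p)^{(k-1)/2}(1-p/2)^{-k/2},$$

and the series converges.

2. For a fast schedule, $\sum_te^{-c/\beta_t}<\infty$ for every $c>0$. By part 1, almost surely $f(X_t)$ makes finitely many upcrossings of each interval with positive rational ends. So it converges.

3. For continuous $h$, one step at temperature $b>0$ transforms $h$ into

$$h(x)+\int(h(y)-h(x))\,e^{-(f(y)-f(x))_+/b}\,K(x,dy),$$

which is jointly continuous in $(x,b)$. These operators are contractions in the supremum norm. By induction, $E_xf(X_t)$ is jointly continuous in $(x,\beta)$. Since $A$ is compact, the sets

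$$\{\beta\in\mathcal C:\ \exists x\ \forall t\ge k\ \ E_xf(X_t)\ge1/k\},\qquad k\ge1,$$

are closed. They consist of failing schedules. By part 2, $E_xf(X_t)$ has a limit when $\beta$ is fast. So every failing fast schedule lies in one of them. □

*Proof of Observation 2.* Fix $\delta>0$. Let $h_N(x)$ be the probability that $Y$, started at $x$, reaches $\{f<\delta\}$ within $N$ steps with ascent less than $\delta$. This event is open in $A^{N+1}$, and the law of $(Y_0,\dots,Y_N)$ is weakly continuous in $x$. Hence $h_N$ is lower semicontinuous, and $O=\bigcup_N\{h_N>0\}$ is open.

Assume **(D2)** and suppose that $O\ne A$. Let $x$ minimize $f$ on the compact set $A\setminus O$. Then $f(x)\ge\delta$. With positive probability, $Y$ reaches a strictly lower point in one or two steps with no ascent. All such points are in $O$. Hence $x\in O$, a contradiction. This proves **(D0)**.

Under **(D0)**, the increasing open sets $\{h_N>1/N\}$ cover $A$. So $h_N>p:=1/N$ everywhere for some $N$. Starting at time $t$, a sequence of at most $N$ candidates with ascent less than $\delta$ is accepted in full with probability at least $e^{-\delta/\beta_{t+N}}$. □

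## References

[1] C. Andrieu, L. A. Breyer, A. Doucet, Convergence of simulated annealing using Foster–Lyapunov criteria, J. Appl. Probab. 38 (2001), 975–994.

[2] C. J. P. Bélisle, Convergence theorems for a class of simulated annealing algorithms on $\mathbb R^d$, J. Appl. Probab. 29 (1992), 885–895.

[3] T. M. Cover, Hypothesis testing with finite statistics, Ann. Math. Statist. 40 (1969), 828–835.

[4] A. Dembo, Y. Peres, A topological criterion for hypothesis testing, Ann. Statist. 22 (1994), 106–117.

[5] M. Gerber, L. Bornn, Convergence results for a class of time-varying simulated annealing algorithms, arXiv:1511.07304.

[6] H. Haario, E. Saksman, Weak convergence of the simulated annealing process in general state space, Ann. Acad. Sci. Fenn. Ser. A I Math. 17 (1992), 39–50.

[7] B. Hajek, Cooling schedules for optimal annealing, Math. Oper. Res. 13 (1988), 311–329.

[8] P. Hirschler, T. M. Cover, A finite memory test of the irrationality of the parameter of a coin, Ann. Statist. 3 (1975), 939–946.

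[9] S. Kakutani, On equivalence of infinite product measures, Ann. of Math. 49 (1948), 214–224.

[10] M. Locatelli, Convergence properties of simulated annealing for continuous global optimization, J. Appl. Probab. 33 (1996), 1127–1140.

[11] B. L. S. Prakasa Rao, Estimation of a unimodal density, Sankhyā Ser. A 31 (1969), 23–36.

[12] D. Tarłowski, Global convergence of discrete-time inhomogeneous Markov processes from dynamical systems perspective, J. Math. Anal. Appl. (2017), doi:10.1016/j.jmaa.2016.11.076.

[13] Y. Wang, L. Zhu, Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing, arXiv:2612.04186.
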